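# A SHARP THRESHOLD FOR OVER-PARAMETERIZATION IN NON-NEGATIVE MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-negative matrix factorization (NMF) is NP-hard, but typical instances are often thought to be easy, especially when the model has spare parameters. We study this question for a planted product of rank $r$ whose factors have iid entries with mean $\mu$ and standard deviation $\sigma$, and find a sharp threshold at $\sigma=\mu$. If $\sigma<\mu$, an exact factorization of width $O(r)$ can be computed in polynomial time without looking for the planted components. If $\sigma>\mu$, every accurate factorization, even a polynomially wider one, can be decoded in polynomial time into an explicit fraction of the planted components. This fraction is the exact price of a factorization: any larger fraction suffices to compute an exact one of width $O(r)$. Assuming the hardness of non-Gaussian component analysis, and in a slightly perturbed model, it follows that constant-factor over-parameterization turns a hard problem into an easy one for half-normal factors, while polynomial over-parameterization fails to do so when $\sigma>\mu$.

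## 1 INTRODUCTION

Non-negative matrix factorization writes a data matrix as a product of two non-negative matrices. It owes its popularity to the observation that the factors tend to describe the parts from which the data were made (Lee and Seung, 1999). The problem is NP-hard (Vavasis, 2009), yet local search often does well.

To explain this gap, Bjorck et al. (2021) proposed an average-case model with iid planted factors and polynomially growing rank. They showed that the loss is convex along the segment from a random point to the planted solution, and suggested that additional parameters make optimization easier. An algorithm does not know this segment, so the motivating questions remained open. Can typical instances be factorized in polynomial time? Do extra parameters help? If they do, does the factorization still know anything about the parts?

In this paper we show that the answers depend on whether the entries of the factors have a standard deviation below or above their mean. Below, a constant factor of extra width makes exact NMF easy, by a construction that ignores the parts. Above, finding a wide factorization is computationally equivalent to finding an explicit fraction of the parts. The equivalence is unconditional and covers every factorization, however it was computed. We then use it to transfer hardness from component analysis to NMF.

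## 2 NMF AND OVER-PARAMETERIZATION

For $X\in\mathbb R_+^{n\times m}$, NMF at **width** $k$ is the problem

$$\min_{U\in\mathbb R_+^{n\times k},\;V\in\mathbb R_+^{k\times m}}\ \ell(U,V)=\tfrac12\|UV-X\|_F^2 .$$

We take $X=U^*V^*$ with planted factors of width $r$. The $l$-th **component** consists of column $l$ of $U^*$ and row $l$ of $V^*$. The problem is over-parameterized when $k>r$, and it becomes trivial at $k=\min(n,m)$.

The columns of a wide factor $U$ need not resemble those of $U^*$. We therefore ask what can be computed from a factorization.

**Definition 1.** *A list of vectors **reveals** a set $S$ of components if, up to order, it equals $(y_l)_{l\in S}$ with $\|y_l-U^*_{\cdot l}\|_2\le \sqrt n/\log n$ for all $l\in S$.*

The planted columns have norm of order $\sqrt n$, so this is a vanishing relative error. We measure the quality of a factorization in the nuclear norm $\|\cdot\|_*$, in which $X$ has size of order $r\sqrt{nm}$.

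**Definition 2.** *A non-negative pair $(U,V)$ of width $k$ is a **$\delta$-solution** if*

$$k\le\delta\sqrt{nr/\log n}\qquad\text{and}\qquad \|UV-X\|_*\le\delta\, r\sqrt{nm}.$$

Since $UV-X$ has rank at most $k+r$, the second condition holds whenever $\ell(U,V)\le \delta^2r^2nm/(2(k+r))$. For $k=O(r)$ this asks only for a small constant fraction of the loss of a rank-one fit, which has order $nmr$.

## 3 PROVING A TYPICAL-CASE THRESHOLD

**Assumption 1.** *The entries of $U^*\in\mathbb R^{n\times r}$ and $V^*\in\mathbb R^{r\times m}$ are iid from a fixed sub-Gaussian distribution $\nu$ on $[0,\infty)$ with mean $\mu$ and variance $\sigma^2>0$. Up to constant factors, $m$ grows as $n$ and $r$ as $n^\gamma$, where $\gamma\in(0,1)$.*

This contains the model of Bjorck et al. except for $\gamma=1$, where width $O(r)$ is trivially attainable. "With high probability" means with probability $1-n^{-\omega(1)}$. Algorithms may depend on $\nu$, and use real arithmetic with spectral decompositions and sampling as primitives.

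Let $\kappa\ge0$ be the minimum of $\mathbb E[aa']$ over all couplings of $a\sim\nu$ and $a'\sim\nu$. In terms of the quantile function $F_\nu^{-1}$, it equals $\int_0^1F_\nu^{-1}(t)F_\nu^{-1}(1-t)\,dt$. Define

$$\Gamma(\alpha)=\alpha\kappa+(1-\alpha)(\mu^2-\sigma^2).$$

**Theorem 1. (Main)** *Let $X$ be sampled as per Assumption 1 and fix $\alpha\in[0,1]$.*

*(a) If $\Gamma(\alpha)<0$, there are $\delta>0$ and a randomized polynomial-time algorithm such that the following holds with high probability over $X$. Given $X$ and **any** $\delta$-solution, the algorithm with high probability outputs a list revealing at least $\alpha r$ components.*

*(b) If $\Gamma(\alpha)>0$, there are a constant $C$ and a polynomial-time algorithm such that the following holds with high probability over $X$. Given $X$ and **any** list revealing at least $\alpha r$ components, the algorithm outputs non-negative $U,V$ of width at most $Cr$ with $UV=X$ exactly.*

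If $\sigma<\mu$, part (b) applies with $\alpha=0$ and needs no list. This covers half-normal and uniform entries. If $\sigma>\mu$, the two parts meet at

$$\alpha^*=\frac{\sigma^2-\mu^2}{\sigma^2-\mu^2+\kappa}.$$

For example, the cube of a uniform variable on $[0,1]$ has $\alpha^*=5/7$. Any distribution with more than half of its mass at zero has $\alpha^*=1$. The value of $\alpha^*$ is the same at all widths from $Cr$ to $\delta\sqrt{nr/\log n}$.

At the planted width, the parts cannot be avoided on either side of the threshold.

**Theorem 2.** *Let $X$ be sampled as per Assumption 1, let $\nu$ have non-zero third central moment, and fix $\epsilon>0$. There is a randomized polynomial-time algorithm that, with high probability, turns any exact non-negative factorization of width $r$ into a list revealing at least $(1-\epsilon)r$ components.*

### 3.1 PROOF STRATEGY

The full proofs are in Appendix A. Write $X_{ij}=\langle a_i,b_j\rangle$, where $a_i$ is a row of $U^*$ and $b_j$ is a column of $V^*$. The SVD of $X$ gives these vectors up to a small distortion and an unknown rotation. The task is to find the coordinate axes.

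**A factorization is a cone.** An exact factorization defines a convex cone that contains every $a_i$ and whose dual contains every $b_j$. The cone has $O(k^2)$ parameters, while the data consist of about $nr$ independent numbers. When $k^2\log n\ll nr$, the cone cannot overfit, and so it is also close to fresh samples.

**Reflection.** Suppose that a fraction $\alpha$ of the axes is known. Take a fresh sample and reflect its other coordinates about their means. The result can be coupled with a column $b$ so that the known coordinates contribute $\kappa$ each to the inner product, and the others $\mu^2-\sigma^2$ each. The total is $\Gamma(\alpha)r$. If this is negative, the reflected sample is far from the cone.

**Proof sketch.** Reflection preserves means and covariances. Hence the smoothed squared distance to the cone must have large third derivatives along many unknown axes. Its third-derivative tensor is computable, and a random contraction of it exposes a new axis. We repeat until $\alpha r$ axes are known. For part (b), transport duality handles the known coordinates and a polyhedral approximation of the Euclidean ball handles the rest. The slack that remains is again $\Gamma(\alpha)r$.

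## 4 COMPUTATIONAL CONSEQUENCES

When $\sigma>\mu$, let $\delta$ be given by Theorem 1(a) for $\alpha=\alpha^*/2$. A **solver** is a polynomial-time algorithm that finds a $\delta$-solution with probability bounded away from zero.

### 4.1 ANY SOLVER PERFORMS INDEPENDENT COMPONENT ANALYSIS

**Corollary 1.** *Let $\sigma>\mu$ and suppose that a solver exists under Assumption 1. Let $O$ be an unknown orthogonal matrix. From $O(n\log n)$ samples $Oa$ with $a\sim\nu^{\otimes r}$, all columns of $O$ can be recovered, up to order and error $o(1)$, in polynomial time with probability $1-o(1)$.*

For $\gamma>2/3$ this is far fewer than $r^{3/2}$ samples. We know of no efficient algorithm in that regime for continuous $\nu$.

### 4.2 HARDNESS FROM ONE HIDDEN DIRECTION

In non-Gaussian component analysis (NGCA), samples in $\mathbb R^D$ follow the standardized version of $\nu$ along a hidden unit vector $w$, and an independent standard Gaussian on $w^\perp$. Call $\nu$ **regular** if shifting it by $t$ changes it by $O(|t|^c)$ in total variation, for some $c>0$. The half-normal distribution and the cube of a uniform variable are both regular.

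**Conjecture 1.** *For regular $\nu$ and $\epsilon>0$, no polynomial-time algorithm using $D^{3/2-\epsilon}$ samples estimates every $w$ to error $o(1)$ with probability bounded away from zero, along any sequence $D\to\infty$.*

This is the usual hardness hypothesis for NGCA with two matched moments. It is supported by statistical query, low-degree and sum-of-squares lower bounds (Diakonikolas et al., 2017; Dudeja and Hsu, 2024; Diakonikolas et al., 2024). To embed NGCA we modify a vanishing fraction of the components.

**Assumption 2.** *As Assumption 1, except that the components in a set $G$ of size $d=\lfloor r/\log^3 n\rfloor$ have iid $\mathcal N(\sigma\log n,\sigma^2)$ entries.*

The planted factors remain non-negative with high probability. We prove Theorems 1 and 2 under this assumption too, counting only components outside $G$.

**Corollary 2.** *Let $X$ be sampled as per Assumption 2, with $\nu$ regular and $\gamma>2/3$. Assume Conjecture 1.*

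*(a) If $\sigma>\mu$, no solver exists.*

*(b) If $\sigma<\mu$ and the third central moment is non-zero, as for the half-normal distribution, then no polynomial-time algorithm finds an exact non-negative factorization of width $r$ with probability bounded away from zero. One of width $Cr$ can be found in polynomial time with high probability.*

### 4.3 IMPLICATIONS FOR STAR-CONVEXITY

The convexity theorem of Bjorck et al. applies to bounded continuous distributions on both sides of $\sigma=\mu$. If that property alone made gradient descent succeed in polynomial time, Corollary 1 would give independent component analysis from $r^{1+\epsilon}$ samples for every such distribution with $\sigma>\mu$. Their suggestion that extra parameters help is borne out by Corollary 2(b), and Corollary 2(a) marks its limit.

## 5 RELATED WORK

Exact NMF takes polynomial time for fixed $r$ (Arora et al., 2012; Moitra, 2016). For growing $r$, uniqueness and recovery results use separability or related conditions on the zeros of the factors (Donoho and Stodden, 2004; Arora et al., 2012; Ge and Zou, 2015; Fu et al., 2018), or a warm start (Li et al., 2016). They concern the planted width. Vandaele et al. (2016) observed that small random products are easy for heuristics. We are not aware of an earlier recovery guarantee that holds for all polynomially over-parameterized factorizations.

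Several of our tools come from other work. The link between factorizations and lifted polyhedra is due to Yannakakis (1991). Fact 6 is a factorized form of the construction of Ben-Tal and Nemirovski (2001), and the case $\alpha=0$ of Theorem 1(b) is a short consequence of it. Counting discretized lifts is due to Rothvoß (2013); see Kwan et al. (2022) for random polytopes. Such counts are normally used to show that no small factorization exists. Here one does exist, and we use the count to extract information from it.

The interpolation in Appendix A.4 is of the standard Slepian type. Lemma 3 adapts the Gaussian rounding of Ma et al. (2016) and Schramm and Steurer (2017). Computational limits of high-dimensional independent component analysis are studied by Auddy and Yuan (2023).

## 6 CONCLUSIONS

In the planted model, over-parameterized NMF can bypass the parts when $\sigma<\mu$, and must find a fraction $\alpha^*$ of them when $\sigma>\mu$. Our results leave open the case $\sigma=\mu$ and widths between $\sqrt{nr/\log n}$ and $n$. We also do not know whether gradient descent matches our algorithm when $\sigma<\mu$.

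## REFERENCES

- S. Arora, R. Ge, R. Kannan, A. Moitra. Computing a nonnegative matrix factorization – provably. STOC, 2012.
- A. Auddy, M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.
- A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. Math. Oper. Res., 2001.
- J. Bjorck, A. Kabra, K. Weinberger, C. Gomes. Characterizing the loss landscape in non-negative matrix factorization. AAAI, 2021. We refer to the earlier version, *Star-convexity in non-negative matrix factorization*.
- L. Chen, L. Goldstein, Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.
- I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
- I. Diakonikolas, S. Karmalkar, S. Pang, A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426, 2024.
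- D. Donoho, V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? NIPS, 2004.
- R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. Ann. Statist., 2024.
- X. Fu, K. Huang, N. Sidiropoulos. On identifiability of nonnegative matrix factorization. IEEE Signal Process. Lett., 2018.
- R. Ge, J. Zou. Intersecting faces: non-negative matrix factorization with new guarantees. ICML, 2015.
- M. Kwan, L. Sauermann, Y. Zhao. Extension complexity of low-dimensional polytopes. Trans. AMS, 2022.
- D. Lee, H. S. Seung. Learning the parts of objects by non-negative matrix factorization. Nature, 1999.
- Y. Li, Y. Liang, A. Risteski. Recovery guarantee of non-negative matrix factorization via alternating updates. NIPS, 2016.
- T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS, 2016.
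- A. Moitra. An almost optimal algorithm for computing nonnegative rank. SIAM J. Comput., 2016.
- T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. Math. Program., 2013.
- T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT, 2017.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- A. Vandaele, N. Gillis, F. Glineur, D. Tuyttens. Heuristics for exact nonnegative matrix factorization. J. Global Optim., 2016.
- S. Vavasis. On the complexity of nonnegative matrix factorization. SIAM J. Optim., 2009.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- M. Yannakakis. Expressing combinatorial optimization problems by linear programs. JCSS, 1991.

## A PROOFS

### A.1 OVERVIEW

Sections A.2 and A.3 set up common tools. Sections A.4 and A.5 prove Theorem 1, Section A.6 proves Theorem 2, and Section A.7 proves the corollaries. Concentration bounds (Facts 1–3) are in Section A.8, and deterministic calculations (Facts 4–6) are in Appendix B. We treat both assumptions together, with $G=\emptyset$ under Assumption 1.

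### A.2 NOTATION AND AN OBSERVABLE FRAME

Rescale so that $\sigma=1$, and let $\zeta$ be the third central moment of $\nu$. Constants $c,C>0$ do not depend on $n$ and may change from line to line, and $n$ is always large. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\operatorname{avg}$ for an empirical average, and $x_S$ for the restriction of $x$ to the coordinates in $S$. Put $\eta=\sqrt{r/n}$, which is polynomially small.

Write $a_i=\boldsymbol\mu+u_i$ and $b_j=\boldsymbol\mu+v_j$, where $\boldsymbol\mu\in\mathbb R^r$ is the mean vector. Under either assumption, $|\boldsymbol\mu|^2=\mu^2r+o(r)$. Let $\bar U$ have rows $u_i$, let $\bar u=\operatorname{avg}u_i$, and let $u$ be a fresh copy of $u_1$.

From the compact SVD $X=Y\Sigma Z^T$, form $A=(n/m)^{1/4}Y\Sigma^{1/2}$ and $B=(m/n)^{1/4}Z\Sigma^{1/2}$. Call their rows $\hat a_i$ and $\hat b_j$, so that $X_{ij}=\langle\hat a_i,\hat b_j\rangle$. Fix an $\eta$-net $\mathcal O$ of the orthogonal group in operator norm, of size at most $(3/\eta)^{r^2}=e^{o(nr)}$.

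**Lemma 1.** *With high probability there are $O\in\mathcal O$ and $M$ with $\|M-I\|\le C\eta$ such that $\hat a_i=OMa_i$ and $\hat b_j=OM^{-T}b_j$ for all $i,j$.*

**Proof.** Let $S_a=\operatorname{avg}a_ia_i^T$ and $S_b=\operatorname{avg}b_jb_j^T$. By Fact 1, both quadratic forms lie within factors $1\pm C\eta$ of $I+\boldsymbol\mu\boldsymbol\mu^T$. In particular $X$ has rank $r$, so $\hat a_i=Na_i$ and $\hat b_j=N^{-T}b_j$ for an invertible $N$.

Let $N=O_0M_0$ be the polar decomposition. The identity $A^TA/n=B^TB/m$ becomes $M_0^2S_aM_0^2=S_b$. Evaluating at an eigenvector of $M_0$ shows that its eigenvalue has fourth power $1+O(\eta)$. Take $O\in\mathcal O$ nearest to $O_0$, and $M=O^TN$. ∎

In the analysis we express all computed vectors in the basis $Oe_1,\dots,Oe_r$, which the algorithms do not know. Let $\hat{\boldsymbol\mu}=\operatorname{avg}\hat a_i$ and $\hat u_i=\hat a_i-\hat{\boldsymbol\mu}=M(u_i-\bar u)$, and let $\hat U$ have rows $\hat u_i$. Then

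$$\|\hat U-\bar U\|\le C\eta\sqrt n,\qquad |\hat u_i-u_i|+|\hat a_i-a_i|+|\hat{\boldsymbol\mu}-\boldsymbol\mu|\le C\eta\sqrt r. \tag{1}$$

The same bounds hold for $\hat b_j$ and its centered version $\hat v_j$.

Say that a unit vector $\hat w$ **locates** $l\notin G$ if $|\hat w-e_l|\le\eta\log^4n$. In that case $\mu\mathbf 1+\hat U\hat w$ is within $o(\sqrt n/\log n)$ of $U^*_{\cdot l}$, by (1). So to reveal components it suffices to locate them. Duplicates are recognized by their small distance.

### A.3 FROM A CORRELATED DIRECTION TO A COMPONENT

**Lemma 2.** *Let $\zeta\ne0$ and fix $b>0$. There is a randomized polynomial-time procedure such that, with high probability over $X$, the following holds for every unit input $w$. The procedure returns either nothing or a vector that locates a component. For each $l\notin G$ with $|w_l|\ge b$, it locates $l$ with probability at least a constant.*

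**Proof.** Let $\chi$ clip its argument to $[-\log n,\log n]$, and put

$$K(w)=\zeta^{-1}\operatorname{avg}\chi(\langle w,\hat u_i\rangle)\,\hat u_i\hat u_i^T .$$

Let $\Delta(w)$ be diagonal, with entries $w_l$ for $l\notin G$ and $0$ on $G$. We claim that

$$\sup_{|w|=1}\|K(w)-\Delta(w)\|\le\eta\log^3n. \tag{2}$$

For unit $w,w'$, set $x_i=\langle w,\hat u_i\rangle$ and $y_i=\langle w',\hat u_i\rangle$. By Fact 2 and sub-Gaussian tails, $\operatorname{avg}\chi(x_i)\chi(y_i)^2$ is within $C\eta\log^{5/2}n$ of

$$\mathbb E\langle w,u\rangle\langle w',u\rangle^2=\zeta\,w'^T\Delta(w)w'.$$

Removing the clipping of $y_i$ costs at most $\log n\cdot\operatorname{avg}(y_i^2-\chi(y_i)^2)$. We have $\operatorname{avg}y_i^2=1+O(\eta)$ by Fact 1 and (1), and $\operatorname{avg}\chi(y_i)^2=1+O(\eta\log^{3/2}n)$ by Fact 2. This proves (2).

The procedure computes the span $\mathcal W$ of the eigenvectors of $K(w)$ whose eigenvalues have absolute value at least $b/2$. If $\mathcal W\neq\{0\}$, it draws $w'$ uniformly from the unit sphere of $\mathcal W$. If $w'^TK(w')w'\ge0.9$, it returns the top eigenvector of $K(w')$, signed to correlate positively with $w'$.

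If the test passes, then $\sum_{l\notin G}(w'_l)^3\ge0.89$. So one entry of $\Delta(w')$ is at least $0.89$ and the others are at most $0.46$. By (2) and the Davis–Kahan theorem, the output locates that coordinate.

Now let $|w_l|\ge b$ with $l\notin G$. By (2), $\dim\mathcal W\le16/b^2$ and $\operatorname{dist}(e_l,\mathcal W)=o(1)$. Hence $|w'-e_l|\le0.01$ with constant probability. In that case the test passes and $l$ is located. ∎

**Lemma 3.** *Fix $b,\Lambda>0$. Let $T$ be a symmetric 3-tensor on $\mathbb R^r$ with $\|T(w,\cdot,\cdot)\|_F\le\Lambda$ for all unit $w$, and let $|T(e,e,e)|\ge b$ for a unit vector $e$. With probability at least $r^{-C}$ over $g\sim\mathcal N(0,I)$, every orthonormal eigenbasis of $T(g,\cdot,\cdot)$ contains a vector $w$ with $|\langle w,e\rangle|\ge c$.*

**Proof.** Replacing $e$ by $-e$ if needed, assume $T(e,e,e)\ge b$. Write $g=te+g'$ with $g'\perp e$. For any orthonormal basis $(f_j)$, symmetry gives

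$$w^T\sum_jT(f_j,\cdot,\cdot)^2\,w=\|T(w,\cdot,\cdot)\|_F^2 .$$

So the Gaussian matrix series $T(g',\cdot,\cdot)$ has variance parameter at most $\Lambda^2$. Its norm exceeds $x$ with probability at most $2re^{-x^2/2\Lambda^2}$ (Tropp, 2012). Thus the norm is at most $x_0=\Lambda\sqrt{2\log 4r}$ with probability at least $1/2$. Independently, $t\ge8x_0/b$ with probability at least $r^{-C}$.

On both events, $Z=T(g,\cdot,\cdot)/t$ is within $b/8$ of $T(e,\cdot,\cdot)$ in operator norm. Therefore $e^TZe\ge7b/8$ and $\|Z\|\le2\Lambda$. By Weyl's inequality, at most $8\Lambda^2/b^2$ eigenvalues of $Z$ exceed $b/2$. Summing over their eigenvectors gives $7b/8\le b/2+2\Lambda\sum\langle w,e\rangle^2$, and the claim follows. ∎

### A.4 PROVING THAT A FACTORIZATION REVEALS COMPONENTS

**Proof of Theorem 1(a).** Since $\Gamma(\alpha)<0$ and $\kappa\ge0$, we have $\mu<1$. So $\Gamma$ is increasing, and $\zeta>0$ by Fact 4. The constants $c_1,\beta,s,c_2$ below do not depend on $\epsilon,\delta\in(0,1)$. We choose $\epsilon$ small in terms of them, and then $\delta$ small in terms of $\epsilon$.

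**Step 1: a convex function computed from the factorization.** Rescale so that $|U_{\cdot h}|=|V_{h\cdot}|$ for each $h$, setting both to zero if one vanishes. Pad with zeros to width $k=\lfloor\delta\sqrt{nr/\log n}\rfloor$, so that $r\le k\le n$. Non-negativity gives $|U_{\cdot h}||V_{h\cdot}|\le\|UV\|_F\le n^2$. Hence $\|U\|_F^2=\|V\|_F^2\le n^3$.

Put $E=UV-X$ and $D=I+\sqrt{m/n}\,(E^TE)^{1/2}$. On $\mathbb R^r\times\mathbb R^k$ define

$$Q_0(y,w)=(V^Tw-By)^TD^{-1}(V^Tw-By)+n^{-3}(|y|^2+|w|^2).$$

The eigenvalues of this form lie in $[n^{-3},n^4]$. The algorithm rounds its entries to multiples of $n^{-5}$, which gives a form $Q$ with $Q_0/2\le Q\le2Q_0$. Allowing for the change of basis $O\in\mathcal O$, the form $Q$ belongs to a deterministic family of positive definite forms of size at most

$$(5n^9)^{4k^2}|\mathcal O|\le e^{41\delta^2nr}. \tag{3}$$

Define

$$\rho(x)=\min_{y\in\mathbb R^r,\ w\ge0}\big(|x-y|^2+Q(y,w)\big)^{1/2},\qquad f=\rho^2/2 .$$

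The function $\rho$ is 1-Lipschitz and $\rho(x)\le|x|$. The function $f$ is the Moreau envelope of a convex function, so it is convex with a 1-Lipschitz gradient. The minimization has polynomially bounded condition number, so projected gradient descent evaluates $f$ to any inverse-polynomial accuracy in polynomial time.

Taking $y=\hat a_i$ and $w=U_{i\cdot}$ makes $V^Tw-By$ equal to row $i$ of $E$. Therefore

$$\operatorname{avg}\rho(\hat a_i)^2\le\frac2n\operatorname{Tr}(D^{-1}E^TE)+o(1)\le\frac{2\|E\|_*}{\sqrt{nm}}+o(1)\le3\delta r. \tag{4}$$

In the other direction, let $w\ge0$ and $z=V^Tw-By$. Then $-\langle y,\hat b_j\rangle\le z_j$, and $z_j^2\le D_{jj}\,z^TD^{-1}z\le2D_{jj}Q(y,w)$. By Cauchy–Schwarz, for all $x$ and $j$,

$$-\langle x,\hat b_j\rangle\le\rho(x)\big(|\hat b_j|^2+2D_{jj}\big)^{1/2},\qquad\text{where }\operatorname{avg}D_{jj}\le1+\delta r. \tag{5}$$

**Step 2: the function detects reflection.** Let $S\subseteq[r]\setminus G$ with $|S|\le\alpha r$, and let $R=[r]\setminus S$. For $\theta\in[0,\pi]$ and $g\sim\mathcal N(0,I)$, put

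$$x_\theta=x_\theta(u,g)=\boldsymbol\mu+u_S+\cos\theta\,u_R+\sin\theta\,g_R .$$

Thus $x_0$ has the law of $a_i$, and $x_\pi$ is its reflection on $R$.

Enlarge the probability space with variables $b'_{jl}\sim\nu$ for $l\notin G$, such that the pairs $(b_{jl},b'_{jl})$ are iid with $\mathbb E\,b_{jl}b'_{jl}=\kappa$. Let $z_j^S$ have coordinates $b'_{jl}$ on $S$ and $\boldsymbol\mu_l-v_{jl}$ on $R$. For fixed $S$, the vectors $z_j^S$ are iid with the law of $x_\pi$.

Apply Fact 3 with a union bound over the family (3) and the at most $2^r$ sets $S$. For small $\delta$, with high probability and for all $Q$ and $S$,

$$|\operatorname{avg}\rho(a_i)-\mathbb E\rho(x_0)|\le\epsilon\sqrt r,\qquad|\operatorname{avg}\rho(z_j^S)-\mathbb E\rho(x_\pi)|\le\epsilon\sqrt r. \tag{6}$$

Here and below, expectations are over fresh variables, with $Q$ and $S$ held fixed.

By Bernstein's inequality, $\operatorname{avg}_jb_{jl}b'_{jl}=\kappa+o(1)$ and $\operatorname{avg}_jv_{jl}^2=1+o(1)$, uniformly in $l$. Also $|z_j^S|\le|b'_j|+|\boldsymbol\mu|+|v_j|\le C\sqrt r$. Using (1), we get simultaneously for all $S$

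$$\operatorname{avg}\langle z_j^S,\hat b_j\rangle=|S|\kappa+\sum_{l\in R}(\boldsymbol\mu_l^2-1)+o(r)\le\Gamma(\alpha)r+o(r).$$

Averaging (5) and applying Cauchy–Schwarz gives $\operatorname{avg}\rho(z_j^S)^2\ge cr$. Since $\rho(z_j^S)\le C\sqrt r$, it follows that $\operatorname{avg}\rho(z_j^S)\ge2c_1\sqrt r$ for a constant $c_1\in(0,1)$. By (6), $\mathbb Ef(x_\pi)\ge c_1^2r/2$.

On the other hand, (1), (4) and (6) give $\mathbb E\rho(x_0)\le(2\sqrt\delta+\epsilon)\sqrt r$. Hence

$$\mathbb E\rho(x_0)^2\le\big(\mathbb E\rho(x_0)\big)^{1/2}\big(\mathbb E|x_0|^3\big)^{1/2}\le C(\sqrt\delta+\epsilon)^{1/2}r .$$

Set $\beta=c_1^2/8$, $s=\sqrt\beta$ and $F(x)=\mathbb Ef(x+sg)$. By Fact 5, $0\le F-f\le\beta r/2$. So for small $\epsilon$ and $\delta$,

$$\mathbb EF(x_\pi)-\mathbb EF(x_0)\ge\beta r. \tag{7}$$

**Step 3: large third derivatives.** Let $\tau(x)\in\mathbb R^r$ have coordinates $\partial_l^3F(x)$. By Fact 5, $|\tau_l|\le1/s$ and $\tau$ is $(\sqrt2/s^2)$-Lipschitz.

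For $l\in R$, put $\xi_l=\cos\theta\,u_l+\sin\theta\,g_l$ and $\dot\xi_l=-\sin\theta\,u_l+\cos\theta\,g_l$. These two variables are centered and uncorrelated, with variance one. We have

$$\frac{d}{d\theta}\mathbb EF(x_\theta)=\sum_{l\in R}\mathbb E\big[\partial_lF(x_\theta)\,\dot\xi_l\big].$$

Fix $l$, condition on the other coordinates, and write $\partial_lF(x_\theta)=\psi(\xi_l)$. We may replace $\psi$ by $\tilde\psi(t)=\psi(t)-\psi(0)-t\psi'(0)$ without changing the expectation. Since $0\le\psi'\le1$, we have $|\tilde\psi(t)|\le|t|$. So each term is at most 1 in absolute value.

For a sharper bound, choose a constant $L$ such that $\mathbb E\big[|\xi_l\dot\xi_l|\,1_{|\xi_l|>L}\big]\le\beta/4\pi$ for all $\theta$ and $l$. For $\theta\in[\beta/8,\pi-\beta/8]$, the variable $\xi_l$ has density at least a constant $p>0$ on $[-L,L]$. This is because $|u_l|\le2$ with probability at least $3/4$, and $\sin\theta$ is bounded below. For $|t|\le L$ we have $|\tilde\psi(t)|\le L\int_{-L}^L|\psi''|$. For these $\theta$, therefore,

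$$\big|\mathbb E\,\psi(\xi_l)\dot\xi_l\big|\le\frac Lp\,\mathbb E|\psi''(\xi_l)|+\frac\beta{4\pi}.$$

Now $\psi''(\xi_l)=\tau_l(x_\theta)$. Integrating over $\theta$ and using (7) gives

$$\beta r\le\frac{\beta r}4+\frac{\beta r}4+\frac Lp\int_0^\pi\sum_{l\in R}\mathbb E|\tau_l(x_\theta)|\,d\theta .$$

Define $H(u)=\mathbb E_{\theta,g}|\tau_R(x_\theta(u,g))|$, with $\theta$ uniform on $[0,\pi]$. By Cauchy–Schwarz, $\mathbb EH(u)\ge c_2\sqrt r$ with $c_2=\beta p/(2\pi L)$. The function $H$ is $(\sqrt2/s^2)$-Lipschitz and is determined by $Q$ and $S$. The union bound used for (6) thus gives, for all $\delta$-solutions and all $S$,

$$\operatorname{avg}H(u_i)\ge\tfrac34c_2\sqrt r. \tag{8}$$

**Step 4: the algorithm.** Maintain a list of vectors that locate distinct components, initially empty. Let $S$ be the located set, and let $\hat P$ be the projection onto the span of the list. One trial runs as follows.

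1. Draw $i\in[n]$ and $\theta\in[0,\pi]$ uniformly, and $g\sim\mathcal N(0,I)$. Set $\hat x=\hat{\boldsymbol\mu}+\hat P\hat u_i+(I-\hat P)(\cos\theta\,\hat u_i+\sin\theta\,g)$.
2. Estimate $\nabla^3F(\hat x)=s^{-3}\mathbb E[f(\hat x+sg')\mathrm{He}_3(g')]$ by a sample mean $T$. Here $g'$ is standard Gaussian and $\mathrm{He}_3$ is the third Hermite tensor.
3. Diagonalize $T(g'',\cdot,\cdot)$ for a fresh Gaussian $g''$. Apply Lemma 2 to each eigenvector, and add any newly located component to the list.

We show that while $|S|<\alpha r$, a trial succeeds with probability at least $n^{-C}$.

Let $P_S$ be the coordinate projection onto $S$. Since $\operatorname{rank}\hat P\le|S|$ and $|\hat Pe_l|^2\ge1-o(1)$ for $l\in S$, we have $\|\hat P-P_S\|_F^2=o(r)$. By (1), up to an error $O(\eta\sqrt r)$,

$$\hat x-x_\theta(u_i,g)=(\hat P-P_S)\big((1-\cos\theta)u_i-\sin\theta\,g\big).$$

Since $\operatorname{avg}u_iu_i^T\preceq2I$, this difference has mean norm $o(\sqrt r)$. So (8) gives $\mathbb E|\tau_R(\hat x)|\ge c_2\sqrt r/2$.

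All coordinates of $\tau$ are bounded by $1/s$, and $|G|=o(r)$. Hence, with constant probability, $|\hat x|\le n$ and some $l\in R\setminus G$ has $|\tau_l(\hat x)|\ge c_2/5$.

When $|\hat x|\le n$, the samples in item 2 have polynomially bounded second moment. Polynomially many samples then give $\|T-\nabla^3F(\hat x)\|_F\le c_2/10$ with probability at least $1/2$. By Fact 5, Lemma 3 applies with $e=e_l$, $b=c_2/10$ and $\Lambda=1/s+b$. With probability $n^{-C}$, some eigenvector has constant correlation with $e_l$, and Lemma 2, run with that constant, locates $l$.

Each block of $n^{C+1}$ trials therefore enlarges $S$, except with probability $e^{-n}$. Running $r$ blocks completes the proof. ∎

### A.5 PROVING THAT COMPONENTS GIVE A FACTORIZATION

**Proof of Theorem 1(b).** Fix $0<\epsilon<\min(1,\Gamma(\alpha))/50$. Keep $r_0=\lceil\alpha r\rceil$ vectors of the list, revealing a set $S$. If $\alpha=0$, all objects indexed by $S$ are empty.

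**The known axes.** By (1) and Fact 1, $w_l=\hat U^T(y_l-\mu\mathbf 1)/n$ is within $C/\log n$ of $e_l$. Let $W$ be the matrix with orthonormal columns that is nearest to $(w_l)_{l\in S}$ in Frobenius norm, and let $I_S=(e_l)_{l\in S}$. Then $\|W-I_S\|_F\le C\sqrt r/\log n$. Put $x_i=W^T\hat u_i$ and $x'_j=W^T\hat v_j$.

**Quantization.** Let $t=a-\mu$ with $a\sim\nu$. Choose a finite-valued function $\pi$ with $\mathbb E(t-\pi(t))^2\le\epsilon^2$. Any coupling of two copies of $\pi(t)$ lifts to a coupling of two copies of $t$, and the expected products differ by at most $3\epsilon$. By duality for the finite transport problem, there are functions $\phi,\psi$ on the values of $\pi(t)$ with

$$yy'-\phi(y)-\psi(y')\ge0,\qquad\mathbb E\phi(\pi(t))+\mathbb E\psi(\pi(t))\ge\kappa-\mu^2-3\epsilon .$$

Fix $z\in\mathbb R^{r_0}$ in which each value $y$ occurs $r_0\,\mathbb P(\pi(t)=y)+O(1)$ times. Let $z_i$ and $z'_j$ be the permutations of $z$ nearest to $x_i$ and $x'_j$, which are found by sorting. Let

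$$\omega=\sum_l\big(\phi(z(l))+\psi(z(l))\big)\ge\alpha r(\kappa-\mu^2-3\epsilon)-O(1).$$

Then

$$\langle z_i,z'_j\rangle-\omega=\sum_{l}\big[z_{i}(l)z'_{j}(l)-\phi(z_{i}(l))-\psi(z'_{j}(l))\big]. \tag{9}$$

Each summand is a non-negative matrix in $(i,j)$ with boundedly many distinct rows. So (9) has an explicit non-negative factorization of width $O(r)$.

**The remainder.** Define

$$p_i=\Big((I-WW^T)\hat u_i,\ \frac{x_i-z_i}{\sqrt\epsilon},\ \sqrt\epsilon\,z_i\Big),\qquad q_j=\Big((I-WW^T)\hat v_j,\ \sqrt\epsilon\,x'_j,\ \frac{x'_j-z'_j}{\sqrt\epsilon}\Big).$$

Then $\langle\hat u_i,\hat v_j\rangle=\langle z_i,z'_j\rangle+\langle p_i,q_j\rangle$. Put $\Lambda^2=(1-\alpha+20\epsilon)r$. Call row $i$ *good* if $|p_i|\le\Lambda$, and column $j$ good if $|q_j|\le\Lambda$.

We claim that at most $2r$ rows are not good, whatever the list is. Consider the conditions

- (i) $|x_i-(u_i)_S|\le\epsilon\sqrt r$;
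- (ii) $(u_i)_S$ is within $2\epsilon\sqrt r$ of a permutation of $z$, and $|(u_i)_S|^2\ge(\alpha-\epsilon)r$.

Together they give $|x_i|^2\ge(\alpha-4\epsilon)r$ and $|x_i-z_i|\le3\epsilon\sqrt r$. Since $|\hat u_i|^2=r+o(r)$ and $|z|^2\le4r$, the row is then good.

By Fact 1, the sum of $|(W-I_S)^Tu_i|^2$ over any $r$ rows is at most $Cr\log n\cdot\|W-I_S\|_F^2=o(r^2)$. With (1), this shows that fewer than $r$ rows violate (i).

For fixed $S$, the rows violate (ii) independently, each with probability at most $e^{-cr}$. This follows from Bernstein's inequality for the squared norm, the quantization error and the counts of the values. The probability that some $S$ has $r$ violations is thus at most $2^rn^re^{-cr^2}$. This proves the claim. The same argument applies to columns.

**Assembly.** Expanding $\langle\hat a_i,\hat b_j\rangle$ around the empirical means gives $X_{ij}=g_i+h_j+\langle\hat u_i,\hat v_j\rangle$ with computable $g_i$ and $h_j$. By (1) and Fact 1, $g_i+h_j=\mu^2r+o(r)$ uniformly. On good rows and columns, write

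$$X_{ij}=\big[\langle z_i,z'_j\rangle-\omega\big]+\big[(1+\epsilon)\Lambda^2+\langle p_i,q_j\rangle\big]+\big[g_i+h_j+\omega-(1+\epsilon)\Lambda^2\big].$$

The first two brackets have non-negative factorizations of width $O(r)$, by (9) and Fact 6. The third is at least $(\Gamma(\alpha)-45\epsilon)r>0$. Being a row function plus a column function, it can be split into two non-negative such functions, so it has width two. Each remaining row, and then each remaining column, is covered by one non-negative rank-one term. This adds at most $4r$ to the width. ∎

### A.6 PROVING THE RESULT AT THE PLANTED WIDTH

**Proof of Theorem 2.** Since $X$ has rank $r$, we have $U=U^*N$ and $V=N^{-1}V^*$ for an invertible $N$. Let $p_h$ be the columns of $N$ and $q_h$ the rows of $N^{-1}$, so that $\sum_hp_hq_h^T=I$. Put

$$w_h=\frac{p_h}{|p_h|},\qquad t_h=\langle w_h,\boldsymbol\mu\rangle,\qquad t'_h=\frac{\langle q_h,\boldsymbol\mu\rangle}{|q_h|},\qquad\lambda_h=|p_h||q_h|\ge1 .$$

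Then $\sum_h\lambda_ht_ht'_h=|\boldsymbol\mu|^2\le Cr$.

Non-negativity of $U$ says that $\langle w_h,u_i\rangle\ge-t_h$ for all $i$. By Fact 2, for each fixed $t$,

$$t_h\le t\quad\Longrightarrow\quad\mathbb E\big(-t-\langle w_h,u\rangle\big)_+=o(1). \tag{10}$$

For unit $w$, the variable $\langle w,u\rangle$ is centered, with variance one and bounded fourth moment. So $\mathbb E(-\langle w,u\rangle)_+\ge2c_0$ for a constant $c_0>0$. By (10), $t_h>c_0$, and likewise $t'_h>c_0$. For a large constant $L$, the set $J=\{h:t_h\le L,\ \lambda_h\le L\}$ therefore omits at most $\epsilon r/2$ indices.

Fix a small $b>0$. For $h\in J$, let $w_h^\circ$ be the restriction of $w_h$ to the coordinates that lie in $G$ or have absolute value below $b$. A sum of independent centered variables with total variance one is within Wasserstein-1 distance $C\sum\mathbb E|\cdot|^3$ of a standard Gaussian (Chen et al., 2011). Applied to the non-Gaussian coordinates, this puts $\langle w_h^\circ,u\rangle$ within $Cb$ of $|w_h^\circ|g$, where $g\sim\mathcal N(0,1)$. By Jensen's inequality and (10),

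$$\mathbb E\big(-L-|w_h^\circ|g\big)_+\le \mathbb E\big(-L-\langle w_h,u\rangle\big)_++Cb\le Cb+o(1).$$

Taking $b$ small enough forces $|w_h^\circ|\le\epsilon/2L$.

The algorithm normalizes each vector $\hat U^TU_{\cdot h}=\hat U^T\bar Up_h$, which gives $w_h$ up to error $O(\eta)$. It applies Lemma 2 with threshold $b/2$ to each of these vectors $n$ times. With high probability, the located set $S$ contains every $l\notin G$ at which some $w_h$ has absolute value at least $b$. So with $R=[r]\setminus S$, we have $|(w_h)_R|\le\epsilon/2L$ for all $h\in J$.

Let $\Pi$ project onto the vectors that are supported in $R$ and orthogonal to all $p_h$ with $h\notin J$. Then

$$|R|-\frac{\epsilon r}2\le\operatorname{Tr}\Pi=\sum_{h\in J}\langle\Pi p_h,q_h\rangle\le\sum_{h\in J}\lambda_h|(w_h)_R|\le\frac{\epsilon r}2 .$$

Hence $|S|\ge(1-\epsilon)r$. ∎

### A.7 PROVING THE COROLLARIES

Permuting the components outside $G$ changes neither $X$ nor the law of the planted factors. So if an algorithm that sees only $X$ reveals a constant fraction of them with constant probability, it reveals each fixed one with constant probability.

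**Proof of Corollary 1.** From $n+m$ samples $z_i$, form $X_{ij}=\langle z_i,z_{n+j}\rangle$, which satisfies Assumption 1. Run the solver. If it returns a $\delta$-solution, run the algorithm of Theorem 1(a). If $y$ reveals component $l$, then Fact 1 gives

$$\operatorname{avg}_{i\le n}(y_i-\mu)(z_i-\bar z)=Oe_l+o(1),$$

where $\bar z$ is the mean of the first $n$ samples. Each column is found with constant probability, and with high probability nothing else is output. Repeat on $C\log n$ independent batches and merge duplicates. ∎

**Proof of Corollary 2.** The algorithm at width $Cr$ is Theorem 1(b) with $\alpha=0$. Suppose that one of the algorithms excluded by the corollary exists. By Theorem 1(a) or Theorem 2, each fixed component outside $G$ can then be revealed with constant probability. In both cases $\zeta\ne0$.

Take $2n+m$ NGCA samples $z_i$ in dimension $D=d+1$. Since $\gamma>2/3$, their number is at most $D^{3/2-\epsilon}$ for some $\epsilon>0$. Draw $\boldsymbol\mu_0$ uniformly from the sphere of radius $(\mu^2+d\log^2n)^{1/2}$ in $\mathbb R^D$. Let $a_i$ consist of $\boldsymbol\mu_0+z_i$ followed by $r-D$ fresh samples of $\nu$. Build $b_j$ from $z_{n+j}$ in the same way, and set $X_{ij}=\langle a_i,b_j\rangle$.

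The event $|\langle\boldsymbol\mu_0,w\rangle-\mu|\le n^{-C}$ has probability at least $cn^{-C}/\log n$. Among $n^{C+1}$ independent draws of $\boldsymbol\mu_0$, one satisfies it with high probability. For the first such draw, extend $w$ to an orthonormal basis in which the other $d$ coordinates of $\boldsymbol\mu_0$ are equal and positive. These coordinates are $\log n+O(n^{-C})$. In this basis the factors have independent entries. By regularity, their law is within $o(1)$ of Assumption 2 in total variation when $C$ is large.

With constant probability, we therefore obtain a vector $y$ within $o(\sqrt n)$ of $(\mu+\langle z_i,w\rangle)_{i\le n}$. Then $\operatorname{avg}_{i\le n}(y_i-\mu)z_i=w+o(1)$.

Normalizing these averages over all draws and all outputs gives polynomially many candidates $\hat w$. The third moment of the data along $\hat w$ is $\zeta\langle\hat w,w\rangle^3$. The $n$ unused samples estimate all these moments to within $o(1)$, by clipping at $\log n$ and Hoeffding's inequality. The candidate that maximizes the estimate divided by $\zeta$ is $w+o(1)$. This contradicts Conjecture 1. ∎

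### A.8 CONCENTRATION

Each fact below also holds for the vectors $v_j$.

**Fact 1.** *With high probability:*

- *$\|\bar U^T\bar U/n-I\|\le C\eta$ and $|\bar u|\le C\eta$;*
- *any $r$ rows of $\bar U$ form a matrix of squared operator norm at most $Cr\log n$;*
- *uniformly in $i$, $|u_i|^2=r+o(r)$ and $\langle u_i,\boldsymbol\mu\rangle=o(r)$.*

**Proof.** These are the standard covariance, operator norm, Bernstein and Hoeffding bounds for independent sub-Gaussian entries (Vershynin, 2018, Theorems 4.6.1, 4.4.5, 2.8.1 and 2.6.3). The second item takes a union bound over at most $n^r$ sets of rows, and the third over $n$ rows. ∎

**Fact 2.** *Let $p:\mathbb R^2\to\mathbb R$ be deterministic and $\Lambda$-Lipschitz. With high probability, for all unit $w,w'$,*

$$\big|\operatorname{avg}p(\langle w,u_i\rangle,\langle w',u_i\rangle)-\mathbb E\,p(\langle w,u\rangle,\langle w',u\rangle)\big|\le C\Lambda\eta\sqrt{\log n}.$$

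*The same holds with $\hat u_i$ in place of $u_i$.*

**Proof.** The centered summands have sub-Gaussian norm $O(\Lambda)$. Apply Hoeffding's inequality and a union bound over pairs from a $1/n$-net of the sphere, of which there are at most $(3n)^{2r}$. Since $\|\bar U\|\le C\sqrt n$, moving to the net costs $O(\Lambda/n)$. By (1), replacing $u_i$ with $\hat u_i$ costs $O(\Lambda\eta)$. ∎

**Fact 3.** *Let $z_1,\dots,z_n\in\mathbb R^r$ be iid, with independent coordinates that are uniformly sub-Gaussian after centering. For each $\epsilon>0$ there is $c>0$ such that, for large $n$ and every 1-Lipschitz $h$,*

$$\mathbb P\big(|\operatorname{avg}h(z_i)-\mathbb Eh(z_1)|>\epsilon\sqrt r\big)\le e^{-cnr}.$$

**Proof.** Let $Z\in\mathbb R^N$, with $N=nr$, collect the centered coordinates, and suppose $\mathbb Ee^{Z_l^2/K^2}\le2$. The function $\Phi(Z)=n^{-1/2}\sum_ih(z_i)$ is 1-Lipschitz. It suffices to bound its deviations at scale $5\epsilon\sqrt N$.

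Let $Z'$ be $Z$ clipped to $[-L,L]^N$. Then $\mathbb Ee^{(Z_l-Z'_l)^2/K^2}\le1+2e^{-L^2/K^2}$. For a large constant $L$, this gives $\mathbb E|Z-Z'|\le\epsilon\sqrt N$, and $|Z-Z'|\le\epsilon\sqrt N$ with probability $1-e^{-cN}$.

By McDiarmid's inequality for the Hamming distance, $Z'$ is within $\epsilon^2N/4L^2$ coordinate changes of any given set of probability at least $1/2$, except with probability $e^{-cN}$. Such changes move $\Phi$ by at most $\epsilon\sqrt N$. So $\Phi(Z')$ is within $\epsilon\sqrt N$ of its median with probability $1-2e^{-cN}$. It is always within $2L\sqrt N$ of the median, so its mean is within $2\epsilon\sqrt N$ of the median. Adding the errors completes the proof. ∎

## B ALGEBRAIC CALCULATIONS

**Fact 4.** *If $\sigma=1$, then $\zeta\ge(1-\mu^2)/\mu$.*

**Proof.** For $a\ge0$, Cauchy–Schwarz gives $\mathbb Ea\cdot\mathbb Ea^3\ge(\mathbb Ea^2)^2$. This reads $\mu(\zeta+3\mu+\mu^3)\ge(1+\mu^2)^2$. ∎

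**Fact 5.** *Let $f:\mathbb R^r\to\mathbb R$ be convex with a 1-Lipschitz gradient, and let $F(x)=\mathbb Ef(x+sg)$. Then $0\le F-f\le s^2r/2$ and $0\preceq\nabla^2F\preceq I$. For all $x$ and all unit $w$,*

$$\|\nabla^3F(x)(w,\cdot,\cdot)\|_F\le1/s,\qquad\|\nabla^4F(x)(w,\cdot,\cdot,\cdot)\|_F\le\sqrt2/s^2 .$$

**Proof.** The first claims follow from convexity and the Lipschitz bound. The function $\phi=\partial_wf$ is 1-Lipschitz. Gaussian integration by parts gives

$$\nabla^{p+1}\partial_wF(x)=s^{-p}\,\mathbb E[\nabla\phi(x+sg)\otimes\mathrm{He}_p(g)].$$

For a scalar function $h$, Bessel's inequality gives $\|\mathbb E[h(g)\mathrm{He}_p(g)]\|_F^2\le p!\,\mathbb Eh(g)^2$. Sum over the coordinates of $\nabla\phi$, use $|\nabla\phi|\le1$, and take $p=1,2$. ∎

**Fact 6** (after Ben-Tal and Nemirovski, 2001). *Fix $\epsilon>0$. If $p_i,q_j\in\mathbb R^N$ have norm at most $\Lambda$, then the matrix $(1+\epsilon)\Lambda^2+\langle p_i,q_j\rangle$ has a non-negative factorization of width $O(N)$, computable in polynomial time.*

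**Proof.** Call a non-negative function of $p$ times a non-negative function of $q$ a *term*. Pad $N$ to a power of two and place the coordinates at the leaves of a complete binary tree. For an integer $L\ge3$, let $c_h=1/\cos(\pi/(Lh))$. Choose $L$ so that $\prod_{h\ge1}c_h\le1+\epsilon$.

At leaf $l$, put $P=|p(l)|$ and $Q=|q(l)|$. Then

$$PQ+p(l)q(l)=2p(l)_+q(l)_++2p(l)_-q(l)_-,$$

which is a sum of two terms.

At a node of height $h\ge1$, let $x,y\in\mathbb R^2$ collect the values of $P$ and $Q$ at its two children. Put $P=|x|$ and $Q=c_h|y|$. Let $\omega_1,\dots,\omega_{Lh}$ be equally spaced unit vectors in the plane. The polygon with vertices $c_h\omega_t$ contains the unit disc, so $y=Q\sum_t\lambda_t\omega_t$ with convex weights $\lambda_t$ that depend only on $q$. Hence

$$PQ-\langle x,y\rangle=\sum_t\big(|x|-\langle x,\omega_t\rangle\big)\,Q\lambda_t ,$$

which is a sum of $Lh$ terms.

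Summed over the tree, these identities telescope to $c|p||q|+\langle p,q\rangle$, where $c\le1+\epsilon$ is the product of the $c_h$ over the heights of the tree. The number of terms is at most $2N+\sum_hLhN2^{-h}\le(2+2L)N$. Finally,

$$(1+\epsilon)\Lambda^2-c|p||q|=\big((1+\epsilon)\Lambda-c|p|\big)\Lambda+c|p|\big(\Lambda-|q|\big)$$

adds two more terms. ∎
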